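# The Price of Efficient Duple Perturbation Robustness in Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Ma, Dai and Li introduced $(\xi,\eta)$-ambiguity sets to protect low-rank Markov decision processes (MDPs) against errors in both features and factors. They evaluate a policy with one semidefinite program (SDP) per step and state that the result is pessimistic. We show that it need not be, and we determine how accurate an efficient pessimistic evaluation can be. The answer depends on the *drift* $\lambda$, which measures how much probability mass the feature perturbations can create. The best polynomial-time approximation factor for the worst-case loss of value is $\Theta(e^{\lambda})$ unless P = NP. For the worst-case absolute change of value, under the Unique Games Conjecture, the best factor is $\Theta(\sqrt{1+\lambda})$ and tends to Grothendieck's constant as $\lambda\to0$. A single SDP that couples all steps attains these bounds.

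## 1 Introduction

A robust value is useful because it is a guarantee: the policy earns at least that much in every model under consideration. When the exact worst case is too expensive to compute, one settles for a lower bound. Its quality is measured by how much it exaggerates the damage that model errors can do.

Hu et al. [1] follow this route for low-rank MDPs whose features and factors are both uncertain. They compress the uncertainty at each step into two vectors $(\xi_h,\eta_h)$, and they simplify the computation by allowing perturbed kernels that are not stochastic. They then choose the vectors one step at a time. Their guarantees on the resulting value are additive, and they do not compare the reported loss with the loss that the policy can actually suffer. This leaves the following question:

> *How close to the true worst case can an **efficient** and **pessimistic** evaluation of duple perturbation robustness be?*

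We answer it for $(\xi,\eta)$-ambiguity sets with matching upper and lower bounds.

- We give a two-state example in which the stagewise rule of [1] underestimates the loss by an arbitrarily large factor. Minimizing over all steps jointly restores pessimism.
- We give one SDP that bounds the joint worst case. Its approximation factors depend only on the drift $\lambda=\sum_h R_{\eta,h}\|\sum_s\mu_h(s)\|$.
- We prove that these factors are optimal in the sense of the table below, where $K_G$ is Grothendieck's constant. In particular, allowing the total probability to change raises the best factor for the loss from a constant to an exponential.
- For the standard ambiguity set of [1], which contains only valid MDPs, we show that every efficient pessimistic evaluation can exaggerate the loss by a factor exponential in the horizon, unless P = NP.

| Quantity | Factor attained | Hard below | Assumption |
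|---|---|---|---|
| Absolute change, $\lambda\to0$ | $K_G(1+O(\lambda))$ | $K_G$ | Unique Games |
| Absolute change, large $\lambda$ | $O(\sqrt\lambda)$ | $\Omega(\sqrt\lambda)$ | Unique Games |
| Loss | $3K_G(2e^\lambda-1)$ | $1+(\pi/2-1)e^\lambda$ | P ≠ NP |

### 1.1 Related Work

**Robust MDPs.** Rectangular ambiguity sets admit dynamic programming [2, 3], as do certain factored sets [4]. For general coupled sets, policy evaluation is NP-hard even to approximate [5]. Recent papers prove hardness of policy optimization in other coupled models [6, 7]. These results do not identify the best approximation factor for the products of Euclidean balls in [1], and we know of no earlier work that does. Perturbing only $\xi$ is a linear version of the reward-robust model of [8]. Non-stochastic kernels appear in [9, 10].

**Semidefinite approximation.** Measuring a safe relaxation by a multiplicative factor is customary in robust optimization [11]. The algorithmic use of Grothendieck's inequality follows Alon and Naor [12]. Rounding that preserves the magnitude of every coordinate is also a known device; see [13] and the account of Krivine's lattice inequality in [14]. Our addition is a change of variables that makes this device effective when the total mass varies.

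**Hardness of approximation.** We use the matrix-norm hardness results of Raghavendra and Steurer [15] and of Briët, Regev and Saket [16]. Bilinear maximization over general convex bodies is studied in [17]. Our $\sqrt\lambda$ lower bound is a new reduction from Unique Games [18]. It uses the invariance principle [19] and the decoding argument of [20].

## 2 Preliminaries

**Notations.** The Euclidean norm is $\|\cdot\|$. For a matrix $B$, put $\|B\|_{\infty\to r}=\max_{\|v\|_\infty\le1}\|Bv\|_r$. For a random vector $w$, put $\|w\|_{L^2}=(\mathbb E\|w\|^2)^{1/2}$. Grothendieck's constant $K_G\in(1.67,1.79)$ is the least number such that
$$\sum_{i,j}B_{ij}\langle u_i,v_j\rangle\le K_G\|B\|_{\infty\to1}$$
for all real matrices $B$ and all unit vectors $u_i,v_j$ in a real Hilbert space [14]. "UG-hard" means NP-hard under the Unique Games Conjecture, which is stated in Appendix C.

**Low-rank MDPs.** We consider finite state and action spaces, a horizon $H$ and an initial distribution $\rho$. The nominal model is
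$$\mathbb P_h(s'|s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle,\qquad r_h(s,a)=\langle\phi_h(s,a),\nu_h\rangle\in[0,1],$$
with all vectors in $\mathbb R^d$. A Markov policy is fixed throughout. We write $\bar\phi_h(s)$ for the average of $\phi_h(s,\cdot)$ under the policy, and $V^\circ$ for its nominal value at $\rho$. An *instance* lists the model, the policy and the radii below as rational numbers.

**Assumption 1** (normalization of [1]). $\|\phi_h(s,a)\|\le1$, $\|\nu_h\|\le\sqrt d$, and $\|\sum_sV(s)\mu_h(s)\|\le\sqrt d$ for every function $V$ with values in $[0,H]$.

All our examples satisfy this assumption. Our upper bounds do not need it.

**Ambiguity sets.** The *standard* set $\mathcal M$ moves each $\phi_h(s,a)$, $\mu_h(s')$ and $\nu_h$ by at most $R_{\phi,h}$, $R_{\mu,h}$ and $R_{\nu,h}$, subject to the kernels remaining stochastic. The least value over $\mathcal M$ is $\widetilde V$. The *$(\xi,\eta)$-set* is
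$$\widehat{\mathcal M}=\{(\xi,\eta):\ \|\xi_h\|\le R_{\xi,h},\ \|\eta_h\|\le R_{\eta,h}\text{ for all }h\}.$$
Each of its elements defines values by $V^{\xi,\eta}_{H+1}=0$ and
$$V_h^{\xi,\eta}(s)=\Big\langle\bar\phi_h(s)+\eta_h,\ \nu_h+\xi_h+\sum_{s'}V^{\xi,\eta}_{h+1}(s')\mu_h(s')\Big\rangle.\tag{1}$$
We write $V(\xi,\eta)=\sum_s\rho(s)V_1^{\xi,\eta}(s)$.

## 3 Pessimistic Evaluation under Duple Perturbation

### 3.1 The Difficulty with Stagewise Minimization

The rule of [1] runs (1) backwards. At step $h$ it chooses $(\xi_h,\eta_h)$ to minimize the average of $V_h^{\xi,\eta}$ under the *nominal* state distribution. Call the resulting value $\widehat V$. The ordinal relation in [1, Section 3.3] asserts that $\widehat V\le\widetilde V$. Its proof treats the averaged minimization as if it were performed at each state-action pair separately, and the conclusion can fail.

**Example 1** (a hidden imbalance). Take $H=2$, one action, two states $\pm$, zero nominal rewards, and
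$$\phi_1\equiv e_0,\qquad \mu_1(\pm)=\tfrac12(e_0\pm e_1),\qquad \phi_2(\pm)=\sigma e_0\pm\tfrac12e_1,\qquad \mu_2\equiv\frac{e_0}{2\sigma}.$$
Here $0<R\le1$ and $0<\sigma<R/4$. Append zero coordinates until Assumption 1 holds. Set $R_{\phi,1}=R_{\eta,1}=R_{\nu,2}=R_{\xi,2}=R$ and all other radii to zero.

The nominal mean feature at step 2 is $\sigma e_0$. The stagewise rule therefore picks $\xi_2=-Re_0$ and then $\eta_1=Re_0$, giving $\widehat V=-\sigma R(1+R)$.

Now replace $\phi_1$ by $e_0+Re_1$ and $\nu_2$ by $-Re_1$. This model belongs to $\mathcal M$. It reaches $\pm$ with probability $(1\pm R)/2$ and earns $\mp R/2$ there. Hence $\widetilde V\le-R^2/2<\widehat V$, and the ratio of the true loss to the reported loss diverges as $\sigma\to0$.

### 3.2 The Joint Worst Case

The two perturbations in Example 1 are harmless separately and harmful together. We therefore optimize over all of $\widehat{\mathcal M}$ at once. Define the *loss*, the *deviation* and the *standard loss* by
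$$\mathrm{Loss}=\max_{\widehat{\mathcal M}}\big(V^\circ-V(\xi,\eta)\big),\qquad \mathrm{Dev}=\max_{\widehat{\mathcal M}}\big|V^\circ-V(\xi,\eta)\big|,\qquad \widetilde{\mathrm{Loss}}=V^\circ-\widetilde V.$$
The joint worst case has the property that the stagewise rule was meant to have.

**Lemma 1** (Pessimism). *Suppose that for every $h$ and every $(\xi,\eta)\in\widehat{\mathcal M}$,*
$$R_{\eta,h}\ge R_{\phi,h},\qquad R_{\xi,h}\ge R_{\nu,h}+R_{\mu,h}\sum_s|V^{\xi,\eta}_{h+1}(s)|.$$
*Then $\widetilde{\mathrm{Loss}}\le\mathrm{Loss}$.*

This is the choice of radii in [1, Appendix A.1], applied to all values that (1) can produce. It can be met by choosing the radii backwards in $h$.

An **$\alpha$-certificate** for one of the three quantities $Z$ is a number $U$ with $Z\le U\le\alpha Z$. A certificate for the loss gives a guaranteed value $V^\circ-U$. A certificate for the deviation gives an interval $V^\circ\pm U$ that contains every perturbed value.

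### 3.3 The Role of Probability Mass

Run the perturbed model forwards, starting from $\rho_1=\rho$:
$$y_h=\sum_s\rho_h(s)\big(\bar\phi_h(s)+\eta_h\big),\qquad \rho_{h+1}(s)=\langle y_h,\mu_h(s)\rangle.\tag{2}$$
The measures $\rho_h$ may be signed. Pairing (1) with $\rho_h$ and telescoping gives
$$V(\xi,\eta)=\sum_h\langle y_h,\nu_h+\xi_h\rangle.\tag{3}$$

Let $m_h=\sum_s\mu_h(s)$, and let $\ell_h$ be the total mass of $\rho_{h+1}$. Since $\langle\bar\phi_h(s),m_h\rangle=1$, we have $\ell_h=\ell_{h-1}(1+\langle\eta_h,m_h\rangle)$ with $\ell_0=1$. Define
$$\lambda_h=R_{\eta,h}\|m_h\|,\qquad \lambda=\sum_h\lambda_h,\qquad \Pi_h=\prod_{j\le h}(1+\lambda_j).$$
We call $\lambda$ the **drift**. The largest attainable mass is $\Pi_H\le e^\lambda$.

Assumption 1 gives $\|m_h\|\le\sqrt d/H$. Thus $\lambda<1/6$ whenever the convergence bound of [1, Section 5] is smaller than $H$. Large drift arises when a fixed per-step drift acts over a long horizon.

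The value is a polynomial of high degree in $\eta$, but it is affine in the variables $p_h=\ell_{h-1}\eta_h$. Indeed, (2) reads $y_h=\sum_s\rho_h(s)\bar\phi_h(s)+p_h$. If we start from $\rho_1=t\rho$, this recursion defines linear maps
$$y_h(t,p),\qquad \ell_h(t,p)=t+\sum_{j\le h}\langle m_j,p_j\rangle,\qquad c(p)=\sum_h\langle y_h(0,p),\nu_h\rangle.$$
As $\eta$ varies, $p$ ranges over exactly
$$\mathcal P=\{p:\ \|p_h\|\le R_{\eta,h}|\ell_{h-1}(1,p)|\text{ for all }h\}.$$
By (3),
$$V(\xi,\eta)-V^\circ=D(p,\xi):=c(p)+\sum_h\langle y_h(1,p),\xi_h\rangle.\tag{4}$$
Maximizing over $\xi$ yields
$$\mathrm{Dev}=\max_{p\in\mathcal P}N(1,p),\qquad N(t,p):=|c(p)|+\sum_hR_{\xi,h}\|y_h(t,p)\|.\tag{5}$$
The function $N$ is a seminorm.

Either perturbation alone is easy to handle. If $R_\eta=0$, then $\mathcal P=\{0\}$. If $R_\xi=0$ and every $\lambda_h\le1$, the masses are nonnegative and (4) is optimized by a second-order cone program.

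## 4 A Semidefinite Program for the Whole Horizon

### 4.1 Algorithm Design

We apply the lifting of [1, Section 4.2] to all steps at once, in the variables $p$ rather than $\eta$. Let $w=(t,p,t',\xi)\in\mathbb R^{2Hd+2}$. Regard a matrix $X\succeq0$ as the second-moment matrix of a random vector $w$, so that the expectation of every quadratic form in $w$ is linear in $X$. The algorithm returns
$$\begin{aligned}U=\max_{X\succeq0}\quad&\mathbb E\Big[t'c(p)+\sum_h\langle y_h(t,p),\xi_h\rangle\Big]\\ \text{s.t.}\quad&\mathbb E\,t^2=\mathbb E\,t'^2=1,\\ &\mathbb E\|\xi_h\|^2\le R_{\xi,h}^2,\qquad \mathbb E\|p_h\|^2\le R_{\eta,h}^2\,\mathbb E\,\ell_{h-1}(t,p)^2\quad\text{for all }h.\end{aligned}\tag{6}$$
The deterministic vectors $w=(1,p,\pm1,\pm\xi)$, with equal signs, are feasible and have objective $\pm D(p,\xi)$. Hence $\mathrm{Loss}\le\mathrm{Dev}\le U$.

### 4.2 Computational Considerations

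Let $L$ be the input length, and delete the blocks whose radius is zero. The feasible matrices have trace at most $2^{\mathrm{poly}(L)}$ (see Appendix B.1). For some $\varepsilon=2^{-\mathrm{poly}(L)}$, the matrix $\mathrm{diag}(1,\varepsilon I,1,\varepsilon I)$ is strictly feasible. Unless the objective vanishes identically, changing one symmetric pair of its entries shows that $U\ge2^{-\mathrm{poly}(L)}$. The ellipsoid method therefore computes $U$ from above, to any fixed relative accuracy, in polynomial time.

## 5 Theoretical Analysis

### 5.1 Guarantees

**Theorem 1** (Upper bounds). *For every instance,*
$$U\le K_G\min\big\{2\Pi_H-1,\ 17+8\sqrt\lambda\big\}\,\mathrm{Dev},\qquad U\le3K_G(2\Pi_H-1)\,\mathrm{Loss}.$$
*If the constraints $\langle\eta_h,m_h\rangle=0$ are added to $\widehat{\mathcal M}$, and $\mathbb E\langle p_h,m_h\rangle^2=0$ to (6), the two factors become $K_G$ and $3K_G$ for all radii.*

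When $R_\mu=0$, the added constraints exclude no valid MDP, so Lemma 1 still holds.

**Proof sketch.**

*Step 1: Rounding.* Grothendieck's inequality turns a solution of (6) into a deterministic vector with the same coordinate magnitudes, in any coordinates we choose.

*Step 2: Comparison with a product of balls.* The set $\mathcal P$ lies between two products of balls whose radii differ by the factor $2\Pi_H-1$.

*Step 3: A hidden budget.* To avoid this exponential factor for the deviation, we measure each perturbation by its departure from the one that creates the most mass. The departures then obey a weighted $\ell_2$ budget in the SDP, while the adversary can realize a weighted $\ell_1$ budget. The two budgets differ by $O(\sqrt{1+\lambda})$.

### 5.2 Matching Lower Bounds

**Theorem 2** (Lower bounds). *Fix $\lambda>0$. Consider instances with one action that satisfy Assumption 1 and have drift at most $\lambda$.*

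1. *Computing an $\alpha$-certificate for $\mathrm{Dev}$ or $\mathrm{Loss}$ is UG-hard for every $\alpha<K_G$, and NP-hard for every $\alpha<\pi/2$. The same holds for $\widetilde{\mathrm{Loss}}$ with $R_\mu=0$.*
2. *For $\mathrm{Loss}$, it is NP-hard for every $\alpha<1+(\pi/2-1)e^\lambda$.*
3. *For $\mathrm{Dev}$ and integer $\lambda\ge100$, it is UG-hard for $\alpha=\sqrt\lambda/10$.*

*If instead each $\lambda_h$ is at most a fixed rational $R\in(0,1]$, then a $(1+R)^{(1-\varepsilon)H}$-certificate for $\mathrm{Loss}$ is NP-hard to compute, for every fixed $\varepsilon\in(0,1)$.*

In the last setting Theorem 1 gives the factor $6K_G(1+R)^H$, so the exponential rate is exact.

**Proof sketch.**

*Step 1: Realizing a linear map.* We build an MDP that records the early feature perturbations in its state distribution. Later factor perturbations read out the $\ell_1$ norm of a prescribed linear function of that record. This encodes $\|B\|_{\infty\to1}$.

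*Step 2: Amplification by mass.* We prepend steps in which the adversary can create mass, at the price of a reward paid to the agent on each unit. Creating mass is profitable exactly when the encoded norm exceeds that price.

*Step 3: Exploiting the budget.* The $\ell_1$ budget makes the adversary choose a bounded function with mean $O(1/\lambda)$. We design a test on which dictator functions score $\Omega(1/\sqrt\lambda)$, while functions without influential coordinates score $O(1/\lambda)$.

One might hope to avoid exponential factors by approximating the standard robust value directly. This is impossible once the transition factors are uncertain.

**Theorem 3** (Standard robust value). *For every fixed $H\ge2$ and every $\alpha<(\pi/2)^{(H-1)/2}$, computing an $\alpha$-certificate for $\widetilde{\mathrm{Loss}}$ is NP-hard, even with one action and under Assumption 1.*

Complete proofs are in the appendices.

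## 6 Conclusion

Efficient pessimistic evaluation over $(\xi,\eta)$-ambiguity sets has an unavoidable multiplicative cost, which is governed by the probability mass that perturbations can create. The SDP (6) attains this cost up to constants. For the deviation at small drift it attains the exact constant, assuming the Unique Games Conjecture. Requiring perturbations to preserve mass removes the dependence on the horizon.

Several questions remain. The best factor for the loss at vanishing drift is only located between $K_G$ and $3K_G$, and we prove no upper bound matching Theorem 3. Our hard instances also have large rank and badly scaled factors, so well-conditioned representations may admit better certificates.

## References

[1] Y. Hu, H. Ma, B. Dai, N. Li. Efficient duple perturbation robustness in low-rank MDPs. arXiv:2404.08089, 2024.

[2] G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.

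[3] A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.

[4] V. Goyal, J. Grand-Clément. Robust Markov decision processes: beyond rectangularity. *Math. Oper. Res.*, 2023.

[5] W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 2013.

[6] Y. Li. Computational hardness of static distributionally robust Markov decision processes. arXiv:2511.02224, 2025.

[7] T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, C. Szepesvári. Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.

[8] U. Gadot et al. Solving non-rectangular reward-robust MDPs via frequency regularization. arXiv:2309.01107, 2023.

[9] H. Yao, C. Szepesvári, B. Á. Pires, X. Zhang. Pseudo-MDPs and factored linear action models. *IEEE ADPRL*, 2014.

[10] E. Derman, M. Geist, S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. *NeurIPS*, 2021.

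[11] A. Ben-Tal, A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*, 2002.

[12] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[13] Y. Nesterov. Global quadratic optimization via conic relaxation. CORE Discussion Paper, 1998.

[14] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.

[15] P. Raghavendra, D. Steurer. Towards computing the Grothendieck constant. *SODA*, 2009.

[16] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.

[17] V. Bhattiprolu, E. Lee, A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. *STOC*, 2021.

[18] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

[19] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.

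[20] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

## Appendix A Pessimism of the Joint Worst Case

*Proof of Lemma 1.* Take $(\phi',\mu',\nu')\in\mathcal M$. Let $\eta_h$ be the mean of $\phi_h'-\phi_h$ under the state-action distribution of this *perturbed* MDP at step $h$. Then $\|\eta_h\|\le R_{\phi,h}$.

By forward induction, the model $(\phi+\eta,\mu',\nu')$ has the same mean features and state distributions as $(\phi',\mu',\nu')$. It therefore has the same value at $\rho$. Let $W_h$ be its value functions, and put
$$\xi_h=\nu_h'-\nu_h+\sum_sW_{h+1}(s)\big(\mu_h'(s)-\mu_h(s)\big).$$
Backward induction gives $W_h=V_h^{\xi,\eta}$ and, by the hypothesis, $\|\xi_h\|\le R_{\xi,h}$. Thus every value attained in $\mathcal M$ is attained in $\widehat{\mathcal M}$.

If $R_\mu=0$, stochasticity forces $\langle\phi_h'-\phi_h,m_h\rangle=0$, so this $\eta_h$ is also orthogonal to $m_h$. ∎

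## Appendix B Proof of the Upper Bounds

**Lemma 2** (Rounding). *Let $\mathcal B$ be a bilinear form, and let $u,v$ be square-integrable random vectors. There are deterministic vectors $\bar u,\bar v$ with $|\bar u_i|=\|u_i\|_{L^2}$, $|\bar v_j|=\|v_j\|_{L^2}$ and $\mathbb E\,\mathcal B(u,v)\le K_G\,\mathcal B(\bar u,\bar v)$.*

*Proof.* Omit the coordinates that vanish. Apply Grothendieck's inequality to the matrix with entries $\mathcal B_{ij}\|u_i\|_{L^2}\|v_j\|_{L^2}$ and to the normalized coordinates, viewed as unit vectors in $L^2$. The $\infty\to1$ norm is attained at sign vectors, which supply the signs of $\bar u$ and $\bar v$. ∎

Fix an optimal solution of (6). We apply Lemma 2 with $v=(t',\xi)$, and with $u=(t,p)$ written in coordinates of our choice. Since $|\bar t'|=1$ and $\|\bar\xi_h\|\le R_{\xi,h}$, we always obtain
$$U\le K_G\,N(\bar u).\tag{7}$$

### B.1 Comparison with a Product of Balls

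The constraints of (6) give $\|\ell_h\|_{L^2}\le(1+\lambda_h)\|\ell_{h-1}\|_{L^2}$. Hence $\|p_h\|_{L^2}\le R_{\eta,h}\Pi_{h-1}$. Put $\kappa=2\Pi_H-1$ and
$$\mathcal P_0=\{p:\ \|p_h\|\le R_{\eta,h}\Pi_{h-1}/\kappa\text{ for all }h\}.$$
For $p\in\mathcal P_0$,
$$\ell_{h-1}(1,p)\ge1-\frac1\kappa\sum_{j<h}\lambda_j\Pi_{j-1}=1-\frac{\Pi_{h-1}-1}{\kappa}\ge\frac{\Pi_{h-1}}\kappa.$$
Therefore $\mathcal P_0\subseteq\mathcal P$.

Use (7) in the coordinates $(t,p)$. After a global sign change, $\bar u=(1,\kappa p)$ with $p\in\mathcal P_0$. Since
$$(1,\kappa p)=\tfrac{\kappa+1}2(1,p)-\tfrac{\kappa-1}2(1,-p),$$
we get $U\le K_G\,\kappa M$, where $M=\max_{p\in\mathcal P_0}N(1,p)$. By (5), $M\le\mathrm{Dev}$.

For $p\in\mathcal P_0$ and any admissible $\xi$, the four numbers $D(\pm p,\pm\xi)$ sum to zero by (4). Each is at least $-\mathrm{Loss}$, so each has absolute value at most $3\,\mathrm{Loss}$. Thus $M\le3\,\mathrm{Loss}$.

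In the mass-preserving case, $\ell_h=t$, and $\mathcal P$ is itself a product of balls in the spaces $m_h^\perp$. The same argument, in orthonormal coordinates on these spaces, applies with $\kappa=1$.

### B.2 The Hidden Budget

Steps with $R_{\eta,h}=0$ have $p_h=0$ and leave the mass unchanged, so we omit their coordinates. For the other steps, put
$$\hat m_h=\frac{m_h}{\|m_h\|},\qquad \theta_h=\frac{\lambda_h}{1+\lambda_h},\qquad z_h=\frac{\ell_h}{\Pi_h},\qquad f_h=z_{h-1}\hat m_h-\frac{p_h}{R_{\eta,h}\Pi_{h-1}}.$$
The map $(t,p)\mapsto(t,f)$ is linear, triangular and invertible. Write $N'$ for $N$ in the new coordinates. Substitution gives
$$z_0=t,\qquad z_h=z_{h-1}-\theta_h\langle\hat m_h,f_h\rangle.\tag{8}$$
The constraint $\|p_h\|^2\le R_{\eta,h}^2\ell_{h-1}^2$ becomes
$$\|f_h\|^2\le2z_{h-1}\langle\hat m_h,f_h\rangle.\tag{9}$$

*What the SDP can do.* The solution of (6) satisfies (9) in expectation. Squaring (8) therefore gives
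$$\mathbb E z_h^2\le\mathbb E z_{h-1}^2-\theta_h(1-\theta_h)\,\mathbb E\|f_h\|^2.$$
It follows that $\sum_h\theta_h(1-\theta_h)\|f_h\|_{L^2}^2\le1$ and that $\|z_h\|_{L^2}\le1$. By (9) we also have $\|f_h\|_{L^2}\le2$. Since $\theta_h/(1-\theta_h)=\lambda_h$, the Cauchy–Schwarz inequality yields $\sum_h\theta_h\|f_h\|_{L^2}\le\sqrt\lambda$.

Now (7), in the coordinates $(t,f)$, gives $U\le K_GN'(1,Tg)$, where $T=\max\{2,\sqrt\lambda\}$ and $g$ is a deterministic vector with
$$\|g_h\|\le1,\qquad\sum_h\theta_h\|g_h\|\le1.$$

*What the adversary can do.* Take $t=1$ and $f_h^\pm=\frac38\|g_h\|\hat m_h\pm\frac18g_h$. Then
$$\tfrac14\|g_h\|\le\langle\hat m_h,f_h^\pm\rangle\le\|f_h^\pm\|\le\tfrac12\|g_h\|.$$
By (8), every $z_h$ is at least $1/2$. Hence
$$\|f_h^\pm\|^2\le\tfrac14\|g_h\|\le2z_{h-1}\langle\hat m_h,f_h^\pm\rangle,$$
so $f^+$ and $f^-$ both satisfy (9). Since $g=4(f^+-f^-)$, equation (5) gives $N'(0,g)\le8\,\mathrm{Dev}$.

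The point $f=0$ also satisfies (9), so $N'(1,0)\le\mathrm{Dev}$. Altogether,
$$U\le K_G(1+8T)\,\mathrm{Dev}\le K_G(17+8\sqrt\lambda)\,\mathrm{Dev}.$$
Together with Appendix B.1, this proves Theorem 1. ∎

## Appendix C Proof of the Lower Bounds

We use the following conjecture and published results.

**Unique Games Conjecture** [18]. A unique game is a bipartite graph with a permutation $\varsigma_e$ of $[q]$ on each edge $e=(u,w)$. A labelling satisfies $e$ if $\mathrm{lab}(w)=\varsigma_e(\mathrm{lab}(u))$. The conjecture states that for every $\zeta>0$ there is a $q$ for which it is NP-hard to distinguish two cases: some labelling satisfies at least a $1-\zeta$ fraction of the edges, or none satisfies more than a $\zeta$ fraction.

**Fact 1** [15, 16]. Given a matrix $B$ and a number $\kappa_0>0$, distinguishing $\|B\|_{\infty\to1}\le\kappa_0$ from $\|B\|_{\infty\to1}\ge K\kappa_0$ is UG-hard for every $1<K<K_G$. The same problem for $\|B\|_{\infty\to2}$ is NP-hard for every $1<K<\sqrt{\pi/2}$.

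Since $\|B^\top B\|_{\infty\to1}=\|B\|_{\infty\to2}^2$, the first problem is NP-hard for every $1<K<\pi/2$.

**Fact 2** (Invariance principle [19]). Fix two finitely supported laws with mean 0 and variance 1, an integer $\Delta$ and $\varepsilon>0$. There is $\iota>0$, independent of the number of variables, with the following property. Let $Q(t)=\sum_Ic_I\prod_{i\in I}t_i$ have degree at most $\Delta$, with $\sum_Ic_I^2\le4$ and $\sum_{I\ni i}c_I^2\le\iota$ for every $i$. Then the expectations of $|Q|$ under i.i.d. inputs from the two laws differ by at most $\varepsilon$.

This is the version for smooth test functions, applied to $\sqrt{x^2+\varepsilon^2/9}$.

### C.1 Realizing a Linear Map

Let $\lambda_1,\dots,\lambda_n\in(0,1]$ be rationals whose sum is bounded by a fixed constant. Call $(\ell,v)$ *admissible* if
$$\ell_0=1,\qquad\ell_h=\ell_{h-1}(1+\lambda_ha_h),\qquad v_h=\ell_{h-1}b_h\qquad\text{for some }a_h^2+b_h^2\le1.\tag{10}$$
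For rational vectors $A_h,B_h\in[-1,1]^k$, put
$$F(\ell,v)=\sum_{h=0}^nA_h\ell_h+\sum_{h=1}^nB_hv_h.$$

**Lemma 3** (Realization). *In time polynomial in the input length, $1/\varepsilon$ and $1/\min_h\lambda_h$, one can construct an instance and a scale $0<\tau\le1/(4nk)$ as follows. The instance satisfies Assumption 1, has one action and zero nominal rewards, and has step drifts $\lambda_1,\dots,\lambda_n,0,\dots,0$. Moreover,*
$$\mathrm{Loss}=\mathrm{Dev},\qquad\Big|\mathrm{Dev}/\tau-\max_{\text{admissible}}\|F(\ell,v)\|_1\Big|\le\varepsilon.$$
*If all $A_h=0$ and $(R_\phi,R_\mu,R_\nu)=(R_\eta,0,R_\xi)$, then also $\widetilde{\mathrm{Loss}}\ge\tau(\|B\|_{\infty\to1}-\varepsilon)$, where $B$ has columns $B_h$.*

*Proof.* Take $H=n+k$ and the $S=2k$ states $(j,\pm)$, $j\in[k]$. For $r\in\mathbb R^k$, let $\chi r$ be the function $(j,\pm)\mapsto\pm r_j$. Let $e_0$, $e_*$ and the $e_s$ be orthonormal, and put $\bar e_s=e_s-\frac1S\sum_{s'}e_{s'}$. Set
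$$\gamma=1-\frac1H,\qquad\beta=\frac1{2HS},\qquad\tau=\beta\gamma^n\in[\beta/4,\beta],\qquad\rho=\frac1S+\beta\chi A_0.$$
A small rational $\sigma\le1/2$ is chosen below.

*Writing steps, $h\le n$.* Set $R_{\xi,h}=0$, $R_{\eta,h}=\sigma\lambda_h$, $\phi_h(s)=\sigma e_0+\frac12e_s$, and
$$\mu_h(s')=\frac{1/S+\beta\gamma^h(\chi A_h)(s')}{\sigma}\,e_0+\frac{\beta\gamma^h(\chi B_h)(s')}{\sigma\lambda_h}\,e_*+2\gamma\bar e_{s'}.$$
The nominal kernel is
$$\mathbb P_h(s'|s)=\gamma\mathbf 1\{s'=s\}+\frac1{HS}+\beta\gamma^h(\chi A_h)(s').$$
It is stochastic, with every entry at least $\beta$. Also $m_h=e_0/\sigma$, so the drift of the step is $\lambda_h$.

*Reading steps, $h=n+j$.* Set $R_{\xi,h}=1$, $R_{\eta,h}=0$, and
$$\phi_h(s)=\sigma e_s+\tfrac12(\chi\mathbf 1_j)(s)\,e_*,\qquad\mu_h(s')=e_{s'}/\sigma,$$
where $\mathbf 1_j$ is the $j$th unit vector of $\mathbb R^k$. The kernel is the identity.

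Append zero coordinates until $\sqrt d\ge H\max_h\sum_s\|\mu_h(s)\|$. Assumption 1 then holds.

*Analysis.* Write $\eta_h=\sigma\lambda_h(a_he_0+b_he_*+\eta_h')$ with $\eta_h'\perp e_0,e_*$. The masses follow (10) and are $O(1)$, and every admissible pair arises in this way. From (2), entrywise,
$$\rho_{h+1}-\frac{\ell_h}S=\gamma\Big(\rho_h-\frac{\ell_{h-1}}S\Big)+\beta\gamma^h\chi(A_h\ell_h+B_hv_h)+O(\sigma\lambda_h),$$
where the error comes from $\eta_h'$. Solving the recursion gives
$$\rho_{n+1}=\frac{\ell_n}S+\tau\,\chi F(\ell,v)+O(\sigma).$$
This measure has entries $O(1)$ and stays unchanged during the reading steps. Therefore $\|y_{n+j}\|=\tau|F_j(\ell,v)|+O(\sigma\sqrt k)$.

The nominal rewards vanish, so (3) gives $\mathrm{Loss}=\mathrm{Dev}=\max_\eta\sum_j\|y_{n+j}\|$. Choosing $\sigma$ to be a small constant multiple of $\varepsilon\beta/k^2$ proves the estimate and keeps $d$ polynomial.

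For the last claim, take $a_h=0$, $\eta_h'=0$ and a sign vector $b$ that maximizes $\|Bb\|_1$. Each row of each kernel changes by a zero-sum vector with entries at most $\beta$ in absolute value. The perturbed model is thus in $\mathcal M$, and the same estimate applies to it. ∎

### C.2 The Constant-Factor Gap

*Proof of Theorem 2(1).* Take a $k\times n$ matrix $B$ and a threshold $\kappa_0$ from Fact 1, scaled so that $\max|B_{ij}|=1$. We may assume $1\le\kappa_0\le nk$, since otherwise the answer is immediate.

Apply Lemma 3 with $A_h=0$ and $\lambda_h=\varepsilon/n$, where $\varepsilon\le\min\{1,\lambda\}$. Every sign vector $v$ occurs in an admissible pair, and every admissible $v$ has $\|v\|_\infty\le e^\varepsilon$. With Lemma 1, this gives
$$\tau\big(\|B\|_{\infty\to1}-\varepsilon\big)\le\widetilde{\mathrm{Loss}}\le\mathrm{Loss}=\mathrm{Dev}\le\tau\big(e^\varepsilon\|B\|_{\infty\to1}+\varepsilon\big).$$
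Put $\kappa=(1+3\varepsilon)\tau\kappa_0\le1$. In one case all three quantities are at most $\kappa$. In the other they are at least $K'\kappa$, where $K'=(K-\varepsilon)/(1+3\varepsilon)$. Taking $\varepsilon$ small proves the claim. ∎

### C.3 Amplification by Mass

*Proof of Theorem 2(2) and of its final assertion.* Start from the NP-hard instances of Appendix C.2, with $1<K'<\pi/2$. Let $\Gamma$ be their deviation. Prepend $n_0$ steps with
$$\phi_h\equiv e_0,\qquad\mu_h(s)=\rho(s)e_0,\qquad R_{\xi,h}=0,\qquad R_{\eta,h}=R\le1.$$
Give the last new step the reward factor $\kappa e_0$, and the other new steps zero reward. Pad the dimension again for the longer horizon.

After the new steps the state measure is $\ell\rho$, where the adversary chooses $\ell\in[(1-R)^{n_0},(1+R)^{n_0}]$. By (2) and (3), the least value for a given $\ell$ is $\ell(\kappa-\Gamma)$. The nominal value is $\kappa$, so
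$$\mathrm{Loss}=\kappa+\max_\ell\ \ell\,(\Gamma-\kappa).$$
If $\Gamma\le\kappa$, this is at most $\kappa$. If $\Gamma\ge K'\kappa$, it is at least $\kappa\big(1+(K'-1)(1+R)^{n_0}\big)$.

For part (2), take $R=\lambda'/n_0$ with a rational $\lambda'\le\lambda-\varepsilon$. The total drift is at most $\lambda$. Choosing $n_0$ large, $\lambda'$ close to $\lambda$ and $K'$ close to $\pi/2$ gives every factor below $1+(\pi/2-1)e^\lambda$.

For the final assertion, take $K'=3/2$ and a base instance of drift at most $R$, with horizon $H_0$. Choose $n_0=O(H_0)$ such that $\varepsilon n_0\ge H_0+\log2/\log(1+R)$, with $\varepsilon$ as in the assertion. The gap then exceeds $(1+R)^{(1-\varepsilon)(n_0+H_0)}$. ∎

### C.4 Exploiting the Budget

*Proof of Theorem 2(3).* Put $\delta=1/\lambda$. Take a unique game with parameter $\zeta\le1/20$, to be fixed below. Vertices are sampled as endpoints of a uniform edge. By taking $\lambda$ disjoint copies of the game, we may assume that every vertex has probability at most $\delta$.

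**The test.** Let $x\in\{0,1\}^q$ have independent coordinates of mean $\delta$, and put $\psi_i(x)=(x_i-\delta)/\sqrt{\delta(1-\delta)}$. We expand functions of $x$ in the orthonormal basis $\prod_{i\in I}\psi_i$, $I\subseteq[q]$.

Given a function $f_w$ for each right vertex $w$, define for each left vertex $u$
$$g_u(x)=\mathbb E_{e=(u,w)}\,f_w(x\circ\varsigma_e^{-1}),\qquad Q_u(t)=\sum_I2^{-|I|}\hat g_u(I)\prod_{i\in I}t_i.$$
Note that $\hat g_u(I)=\mathbb E_e\hat f_w(\varsigma_eI)$. The test evaluates these biased expansions at *uniform* signs:
$$\Phi(f)=\mathbb E_u\,\mathbb E_{t\in\{\pm1\}^q}|Q_u(t)|.$$

**The instance.** Use one writing step $h$ for each pair $(w,x)$, in any order. Set
$$\theta_h=\frac{\Pr(w)\Pr(x)}{2\delta}\le\frac12,\qquad\lambda_h=\frac{\theta_h}{1-\theta_h}.$$
Then $\lambda_h\le1$ and $\sum_h\lambda_h\le2\sum_h\theta_h=\lambda$.

For an admissible $\ell$, put $z_h=\ell_h/\Pi_h\in[0,1]$ and define
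$$f_w(x)=\frac{z_{h-1}-z_h}{\theta_h}=z_{h-1}(1-a_h).$$
These values lie in $[0,2]$. Telescoping gives the budget
$$\mathbb E_{w,x}f_w(x)=2\delta(z_0-z_n)\le2\delta.\tag{11}$$

The family $f$ is linear in $\ell$, so $\Phi(f)$ is the $\ell_1$ norm of a linear function of $\ell$. Since $q$ and $\lambda$ are constants, the dimensions of this function, its coefficients and $1/\min_h\lambda_h$ are polynomially bounded. Rescale the coefficients and round them to rationals. Lemma 3 then gives an instance whose deviation, divided by a known scale, equals $\max\Phi$ up to any prescribed constant additive error.

**Completeness.** Suppose a labelling satisfies a $1-\zeta$ fraction of the edges. Take $f_w(x)=x_{\mathrm{lab}(w)}$. Then $\sum_h\theta_hf_w(x)=1/2$, so $z_h\ge1/2$ throughout. Hence $a_h=1-f_w(x)/z_{h-1}$ lies in $[-1,1]$, and $f$ comes from an admissible $\ell$. Moreover,
$$\Phi(f)\ge\mathbb E_{u,t}\big[t_{\mathrm{lab}(u)}Q_u(t)\big]=\tfrac12\,\mathbb E_u\,\hat g_u(\{\mathrm{lab}(u)\})\ge\tfrac12(1-\zeta)\sqrt{\delta(1-\delta)}\ge\frac{\sqrt\delta}3.$$

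**Soundness.** Suppose no labelling satisfies more than a $\zeta$ fraction of the edges, and let $f$ come from any admissible $\ell$. Choose $\Delta$ with $4\cdot2^{-\Delta}\le\delta/4$. Let $\iota$ be given by Fact 2 for the law of $\psi_i$, uniform signs, degree $\Delta$ and error $\delta/4$. Put
$$\mathrm{Inf}_i(g)=\sum_{I\ni i,\ |I|\le\Delta}\hat g(I)^2,$$
and call $u$ *influential* if $\mathrm{Inf}_i(g_u)>\iota$ for some $i$.

The function $Q_u(\psi(x))$ is the average of $g_u$ after resampling each coordinate of $x$ with probability $1/2$. It is therefore nonnegative, with mean $\mathbb E_xg_u$. Truncating $Q_u$ at degree $\Delta$ changes it by at most $2\cdot2^{-\Delta}$ in $L^2$ under either input law. For non-influential $u$, Fact 2 now gives
$$\mathbb E_t|Q_u(t)|\le\mathbb E_xg_u+\delta/2.$$
For every $u$, Parseval's identity gives $\mathbb E_t|Q_u(t)|\le2$.

It remains to bound the probability that $u$ is influential. Label each influential $u$ by an $i$ with $\mathrm{Inf}_i(g_u)>\iota$. By convexity, $\mathbb E_e\,\mathrm{Inf}_{\varsigma_e(i)}(f_w)>\iota$. Influences are at most 4, so at least an $\iota/8$ fraction of the edges at $u$ have $\mathrm{Inf}_{\varsigma_e(i)}(f_w)\ge\iota/2$.

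The influences of $f_w$ sum to at most $4\Delta$, so at most $8\Delta/\iota$ coordinates reach $\iota/2$. Label $w$ by one of them uniformly at random, or arbitrarily if there is none. The expected fraction of satisfied edges is at least
$$\Pr(u\text{ is influential})\cdot\frac{\iota^2}{64\Delta}.$$
Fix $\zeta\le\delta\iota^2/(256\Delta)$; this bound does not depend on $q$. Then $u$ is influential with probability at most $\delta/4$. Since $\mathbb E_{u,x}g_u=\mathbb E_{w,x}f_w$, the budget (11) yields
$$\Phi(f)\le2\delta+\delta/2+2\cdot\delta/4=3\delta.$$

The two cases differ by a factor of at least $\sqrt\lambda/9$. With a small enough error in Lemma 3, a $\sqrt\lambda/10$-certificate distinguishes them. ∎

### C.5 The Standard Robust Value

*Proof of Theorem 3.* Let $B$ have columns $b_1,\dots,b_n$, scaled so that $1/4\le\max_i\|b_i\|\le1/2$. Put
$$\gamma=\|B\|_{\infty\to2}/n\in[1/(4n),\,1/2].$$
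Use the $S=2n$ states $(i,\pm)$, a new coordinate vector $e_0$ orthogonal to all $b_i$, and zero nominal rewards. Define
$$\phi_1\equiv e_0,\quad\mu_1\equiv\frac{e_0}S;\qquad\phi_h(i,\pm)=\sigma e_0\pm b_i,\quad\mu_h\equiv\frac{e_0}{\sigma S}\quad(h\ge2).$$
Set $R_{\mu,h}=1/S$ for $h<H$, set $R_{\nu,H}=1$, and set all other radii to zero.

Consider a model in $\mathcal M$ with factors $\mu'$ and mean features $y_h$. Then $y_1=e_0$ and
$$y_{h+1}=\sigma e_0+\sum_i\big\langle y_h,\ \mu_h'(i,+)-\mu_h'(i,-)\big\rangle\,b_i.$$
Each coefficient in the sum has absolute value at most $\|y_h\|/n$. Hence
$$\|y_{h+1}\|^2\le\sigma^2+\gamma^2\|y_h\|^2.$$
Equality holds for $\mu_h'(i,\pm)=\mu_h(i,\pm)\pm v_iy_h/(S\|y_h\|)$, where $v$ is a sign vector attaining $\|B\|_{\infty\to2}$. This perturbation sums to zero over the states and changes each probability $1/S$ by at most $1/S$, so the kernel remains stochastic.

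The only reward comes from perturbing $\nu_H$, so $\widetilde{\mathrm{Loss}}=\max\|y_H\|$. Therefore
$$\widetilde{\mathrm{Loss}}^{\,2}=\gamma^{2(H-1)}+\sigma^2\sum_{j=0}^{H-2}\gamma^{2j}.$$
With $\sigma=\varepsilon(4n)^{1-H}$ and $\varepsilon\le1$, this gives
$$\gamma^{H-1}\le\widetilde{\mathrm{Loss}}\le(1+\varepsilon)\gamma^{H-1}.$$
Padding to $d\ge H^2/\sigma^2$ ensures Assumption 1 and is polynomial for fixed $H$.

An $\alpha$-certificate thus approximates $\|B\|_{\infty\to2}$ within the factor $((1+\varepsilon)\alpha)^{1/(H-1)}$. For small $\varepsilon$ this is below $\sqrt{\pi/2}$, and Fact 1 completes the proof. ∎
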